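\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bb}{\bar B}
\newcommand{\po}{p^\circ}
\newcommand{\eps}{\epsilon}
\newcommand{\intuition}[1]{\par\noindent\textit{Intuition.} #1\par\medskip}

\title{Exactly Controlled: p-Values for Benjamini--Hochberg\\ under Arbitrary Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, the Benjamini--Hochberg (BH) procedure can exceed its false discovery rate (FDR) level when it is run on weighted conformal p-values. Are there p-values of comparable accuracy on which it cannot? We construct them. They are given by a product formula with no tuning parameter, and unmodified BH on them controls the FDR for every calibration size, every number of tests and every known likelihood ratio $w$, bounded or not. They are uniform to first order, and their error is at most of the importance-sampling order $\sqrt{\E w^2/n}$, where $n$ is the calibration size. Two lower bounds locate the construction. First, FDR control by BH forces an explicit variance floor on all regular p-values. The floor can exceed the variance of weighted conformal p-values, and ours are within a factor $6$ of optimal at every distribution and every level. Second, the classical route to FDR control, positive regression dependence (PRDS), cannot reach this accuracy. We find the minimax error of PRDS p-values for every $w$ and $n$, up to a universal constant. It is attained by truncated rejection sampling, and it is slower than $n^{-1/2}$ whenever $w$ is unbounded.
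\end{abstract}

\section{Introduction}

Much of the appeal of conformal p-values is that they separate two jobs. One first turns each test unit into a p-value, using a calibration sample and nothing else. One then hands the p-values to a standard multiple testing procedure. With exchangeable data this is justified because the p-values are positively regression dependent on the nulls (PRDS) \citep{bates}, which implies that BH controls the FDR \citep{bh,by}.

Covariate shift breaks this separation. Weighted conformal p-values \citep{tibs,jc} are valid one at a time, but \citet{jc} showed that they need not be PRDS, and they replaced BH by a purpose-built procedure. \citet{lim} then proved that BH on these p-values can really exceed its level $q$. The remedy offered there is a lower level. With $m$ test units it stays near $q$ only if $n\gg Bm/q$, where $B$ is the ratio of the largest to the smallest weight. Both results concern one formula. They leave open whether the fault lies with that formula or with covariate shift itself: \emph{which p-values can be passed to BH under covariate shift, and how accurate can they be?}

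\paragraph{Contributions.} Write $w$ for the likelihood ratio, $\nu:=\E_Pw^2$ and $\Bb:=\operatorname{ess\,sup}w$. Importance sampling has effective sample size $n/\nu$, and rejection sampling has $n/\Bb$.
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{There are p-values on which BH controls the FDR under every covariate shift} (Theorem~\ref{thm:main}). There is no condition on $n$, $m$, $q$ or the size of $w$. The guarantee extends to all monotone self-consistent procedures and to Simes' test (Corollary~\ref{cor:fdr}).
\item \emph{They retain the importance-sampling rate} (Theorem~\ref{thm:acc}). Their error is $O(\sqrt{\nu/n})$, and their null distribution function is uniform up to $o(n^{-1/2})$.
\item \emph{Their variance is optimal up to a factor $6$} (Theorem~\ref{thm:floor} and Corollary~\ref{cor:six}). The comparison is with all regular p-values on which BH keeps its usual guarantee. In general, no such p-values can be as efficient as weighted conformal p-values.
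\item \emph{PRDS p-values cannot do this} (Theorem~\ref{thm:prds}). Among them, truncated rejection sampling is minimax up to a universal constant at every $n$. For bounded $w$, plain rejection sampling has exactly the minimax asymptotic variance.
\end{enumerate}

\paragraph{How large is the gap?} Consider a Gaussian mean shift, from $N(0,I)$ to $N(\mu,I)$ with $\mu\ne0$. Our p-values behave like an exchangeable sample of size proportional to $n$. Any PRDS p-values behave, for some score law, like a sample of size at most $n\exp\{-(1+o(1))\|\mu\|\sqrt{\log n}\}$. If $w$ has a polynomial tail and $\nu<\infty$, the PRDS error can be almost $n^{-1/3}$, against $n^{-1/2}$ for ours (Example~\ref{ex:rates}).

\paragraph{Mechanisms and techniques.} A weighted empirical distribution function is a product-limit estimator \citep{km}:
\[
\frac{\sum_iw_i\one\{V_i\le v\}}{\sum_iw_i}=\prod_{i:V_i>v}\Big(1-\frac{w_i}{\sum_kw_k\one\{V_k\le V_i\}}\Big).
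\]
Each calibration point has two roles here. It is the numerator of one factor, which lowers p-values, and it enters the denominators of other factors, which raises them. We toss a coin and give each point only one role. The effect of adding a point then has a known sign, whatever its weight and score. In the proof, a null unit's contribution to the FDR is split into two monotone parts. The unit is inserted into the calibration set in one role to bound the first part, and in the other role to bound the second.

\paragraph{Outline.} Section~\ref{sec:setting} defines the p-values. Sections~\ref{sec:control} and~\ref{sec:acc} state their FDR guarantee and their accuracy, and Section~\ref{sec:lower} states the lower bounds. Sections~\ref{sec:practical} and~\ref{sec:open} cover practical use and open questions. The appendices contain the proofs.

\subsection{Related work}

\paragraph{Multiple testing under dependence.} The inequality we prove is the dependency control condition of \citet{br}, also called the superuniformity lemma \citep{pfilter}. It is usually deduced from independence or PRDS. Independence of the p-values given a shared calibration sample is not enough: \citet{lz} compute the worst-case FDR under that assumption.

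\paragraph{FDR control under covariate shift.} Weighted conformalized selection \citep{jc} and the e-value method of \citet{lr} control the FDR in finite samples. Both calibrate each unit against the rest of the test batch at a chosen level, so neither supplies p-values that standard procedures can use. Our lower bound in Section~\ref{sec:floor} builds on an idea of \citet{lim}: a non-null \emph{decoy} placed at a BH threshold makes that threshold react to the calibration error. The resulting covariance inequality is a relative of \citet[Lemma~2]{lim} and \citet[Corollary~1]{lz}.

\paragraph{Calibration accuracy.} Rejection sampling restores exchangeability when $w$ is bounded, and \citet{park} use it for prediction sets. \citet{gazin} and \citet{pour} study the limit laws of weighted conformal calibration, and \citet{isaev} give minimax benchmarks at the scale $\sqrt{\nu/n}$. We know of no earlier lower bound that prices either PRDS or FDR control by BH.

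\section{Setting and the construction}\label{sec:setting}

\paragraph{Data.} The calibration points $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d.\ from $P$. The target law is $dQ=w(x)\,dP$, where $w>0$ and $\E_Pw=1$. The p-values need $w$ only up to a constant factor. For a fixed score function $V$, put $V_i:=V(Z_i)$ and $w_i:=w(X_i)$. There are $m$ test units, and unit $j$ reports a score $\hat V_{n+j}$. We cover the two problems of \citet{jc}.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item In \emph{selection}, every $Z_{n+j}$ has law $Q$, the score is nondecreasing in $y$, and $\hat V_{n+j}=V(X_{n+j},c_{n+j})$ for a threshold $c_{n+j}$. The unit is null if $Y_{n+j}\le c_{n+j}$.
\item In \emph{outlier detection}, $\hat V_{n+j}=V_{n+j}$. The nulls are a fixed set of $m_0$ inliers with law $Q$, and the other units have arbitrary laws.
\end{itemize}
In both problems a null unit has $\hat V_{n+j}\ge V_{n+j}$. For every $j$ in selection, and every inlier $j$ in outlier detection, we assume that the calibration data, $Z_{n+j}$ and $H_j:=(X_{n+\ell},\hat V_{n+\ell})_{\ell\ne j}$ are mutually independent. Ties in the scores are broken by independent uniform tags, one for each point.

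BH at level $q$ rejects the $R$ smallest p-values, where $R$ is the largest $k$ such that at least $k$ of them are at most $qk/m$. The FDR is the expected fraction of nulls among the rejected units. Throughout, $0/0:=0$.

\begin{definition}[Split product-limit p-values]\label{def:p}
Give the calibration points independent fair signs $\eps_i\in\{-,+\}$, and let $D$ denote the signed sample. Put $S(v):=\sum_{i:\eps_i=-}w_i\one\{V_i<v\}$ and
\begin{equation}\label{eq:p}
\phi_D(x,v):=\prod_{i:\ \eps_i=+,\ V_i>v}\frac{x+S(V_i)+w_i}{x+S(V_i)+2w_i},
\qquad p_j:=\phi_D(w_{n+j},\hat V_{n+j}).
\end{equation}
The same signs are used for all test units.
\end{definition}

The function $\phi_D$ takes values in $(0,1]$ and is nondecreasing in $x\ge0$ and in $v$. Formula \eqref{eq:p} also shows the property on which everything rests:
\begin{equation}\label{eq:M}
\text{adding a $+$ point to $D$ can only lower $\phi_D$, and adding a $-$ point can only raise it.}\tag{M}
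\end{equation}

\section{Exact FDR control for every weight function}\label{sec:control}

\begin{theorem}[Dependency control]\label{thm:main}
Let $\mathbf p=(p_1,\dots,p_m)$ be given by \eqref{eq:p}, and let $T:[0,1]^m\to[0,\infty)$ be measurable and nonincreasing in each coordinate. For all $n$, $m$, $P$, $w$ and $j$,
\[
\E\Big[\frac{\one\{j\text{ null}\}\,\one\{p_j\le T(\mathbf p)\}}{T(\mathbf p)}\Big]\le1 .
\]
\end{theorem}

\intuition{Pool the null unit with the calibration points. The difficulty is that the threshold depends on which pooled point is the test unit. Now $\one\{p\le T\}/T$ is the sum of $1/\max(p,T)$, which decreases in $T$, and $-\one\{p>T\}/p$, which increases in $T$. By \eqref{eq:M}, returning the test unit to the pool as a $-$ point can only enlarge the first term, and returning it as a $+$ point can only enlarge the second. After that, all pooled points face one common threshold, and their contributions nearly telescope.}

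Taking $T$ constant shows that the p-values are valid. Taking $T$ proportional to the number of rejections gives FDR control.

\begin{corollary}[FDR control]\label{cor:fdr}
BH on the p-values \eqref{eq:p} has $\FDR\le q$ in selection and $\FDR\le qm_0/m$ in outlier detection. More generally, fix $\omega_1,\dots,\omega_m\ge0$ with sum $m$. Suppose a procedure makes a number $R$ of rejections that is nonincreasing in each p-value, and rejects unit $j$ only if $p_j\le q\omega_jR/m$. Then $\FDR\le q$. In outlier detection, Simes' test is valid on every set of inliers.
\end{corollary}

This covers prior-weighted BH and the step-down and step-up-down versions of BH. Through Simes' test, it also covers the familywise procedures of Hochberg and Hommel in outlier detection.

\section{Accuracy: the importance-sampling rate}\label{sec:acc}

From now on the score has a continuous distribution function $F$ under $Q$. If $F$ were known, a test point $Z\sim Q$ would get the \emph{population p-value} $\po:=F(V(Z))$, which is uniform. This is the quantity that weighted conformal p-values estimate.

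A \emph{rule} assigns, at each $n$, a p-value $p=\varphi_n(D,Z,U)$ to a test point $Z$. Here $D$ consists of the calibration data and any shared randomness, and $U$ is randomness private to the test unit. The rule may use $w$. For $Z\sim Q$ independent of $D$, and $t\in(0,1)$, put
\[
F_D(t):=\PP(p\le t\mid D),\qquad N_D(t):=\PP\big(\one\{p\le t\}\ne\one\{\po\le t\}\bigm|D\big).
\]
So $F_D(t)$ is the realised size of the level-$t$ test, and $N_D(t)$ is the fraction of inliers on which it disagrees with the population test. Clearly $|F_D(t)-t|\le N_D(t)$. Finally, let $\sigma^2(u):=\E_Q[w\mid\po=u]$, so that $\int_0^1\sigma^2(u)\,du=\nu$.

\begin{definition}[Regular rules]\label{def:reg}
A rule is \emph{regular at $P$} if the following hold for every $t\in(0,1)$.
\begin{enumerate}[label=(R\arabic*),leftmargin=*,itemsep=1pt]
\item \emph{Disagreements occur within $O(n^{-1/2})$ of the level.} Let
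\[
N_D(t;K):=\PP\big(\one\{p\le t\}\ne\one\{\po\le t\},\ |\po-t|>K/\sqrt n\bigm|D\big).
\]
Then $\lim_{K\to\infty}\limsup_n n\,\E[N_D(t;K)^2]=0$.
\item \emph{The p-value is uniform to first order near $P$.} Let $g$ be bounded with $\E_Pg=0$. If the calibration law is $dP_n=(1+g/\sqrt n)\,dP$ and the test law is $dQ_n\propto w\,dP_n$, then $\PP_n(p\le t)=t+o(n^{-1/2})$.
\end{enumerate}
\end{definition}

\begin{theorem}[Accuracy]\label{thm:acc}
The rule \eqref{eq:p} has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item There is a function $\Delta$ of $D$ such that, almost surely,
\[
|\phi_D(x,v)-F(v)|\le8\Delta+2x/n\qquad\text{for all }x\ge0\text{ and all }v .
\]
For every $w$, $\Delta\to0$ in probability. At every $n$, $\E\Delta^2\le64\nu/n$ and $\sup_t\|N_D(t)\|_2\le132\sqrt{\nu/n}$.
\item If $\nu<\infty$, the rule is regular at $P$, and $n\,\E(F_D(t)-t)^2\to v(t)$ for each $t\in(0,1)$, where
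\[
v(t):=2t^2\int_t^1\frac{\sigma^2(u)}{u^2}\,du+2t^2\int_0^1\sigma^2(u)\Big(\frac1{\max(u,t)}-1\Big)^2du .
\]
\end{enumerate}
\end{theorem}

\intuition{The logarithm of \eqref{eq:p} estimates $\log F(v)=-\int_v^\infty dF/F$. The $+$ points estimate $dF$, and the $-$ points estimate $F$. Each half contributes one term of $v(t)$. The test unit's own weight enters only at order $1/n$.}

\section{Two lower bounds}\label{sec:lower}

\subsection{The price of FDR control}\label{sec:floor}

Define
\[
v_0(t):=(1-t)^2\int_0^t\sigma^2(u)\,du+t^2\int_t^1\sigma^2(u)\,du,\qquad
v_1(t):=t^2\int_t^1\frac{\sigma^2(u)}{u^2}\,du .
\]
The first is the asymptotic variance of the weighted empirical distribution function, and hence the variance of weighted conformal calibration. Part (i) below is the familiar efficiency bound. The content of the theorem is part (ii).

\begin{theorem}[Variance floor]\label{thm:floor}
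Let $\nu<\infty$, let a rule be regular at $P$, and let $t\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $\liminf_n n\,\E(F_D(t)-t)^2\ge v_0(t)$.
\item Suppose that, in outlier detection with independent test units, BH on this rule has $\FDR\le qm_0/m$ for all $n$, $m$, $q$ and all outlier laws. Then $\liminf_n n\,\E(F_D(t)-t)^2\ge v_1(t)$.
\end{enumerate}
\end{theorem}

\intuition{Follow the relative error $F_D(t)/t-1$ as $t$ decreases. If it tended to return to zero, a decoy could make BH stop when the error is positive and continue when it is negative. So FDR control forbids the error from correcting itself. The noise acquired at each level above $t$ must then still be present at $t$, and $v_1(t)$ is its total.}

\begin{corollary}[Optimality]\label{cor:six}
For every $P$ with $\nu<\infty$ and every $t$, we have $v(t)\le6\max\{v_0(t),v_1(t)\}$. So no rule satisfying the hypotheses of Theorem~\ref{thm:floor}(ii) improves on the asymptotic variance of \eqref{eq:p} by more than a factor $6$. If $\sigma^2$ is nondecreasing and not almost everywhere constant, then $v_1(t)>v_0(t)$ for every $t$, so every such rule is strictly less efficient than weighted conformal p-values.
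\end{corollary}

Thus the failure of BH on weighted conformal p-values cannot be removed by a regular modification that preserves their efficiency.

\subsection{The price of PRDS}

Fix $w$ and the covariate law $P_X$, and let the rule know both. Take the score $V=Y$, and let $\mathcal P$ be the class of laws with covariate law $P_X$ under which $Y$ is continuous. The worst-case error of a rule is
\[
e_n:=\sup_{P\in\mathcal P}\ \sup_{t\in(0,1)}\|N_D(t)\|_2 .
\]
Call a rule \emph{pairwise PRDS} if, for every $P\in\mathcal P$ and two independent inliers, $\PP(p_2\le t\mid p_1=u)$ is nonincreasing in $u$ for each $t$. This is implied by PRDS. Define
\[
b_n:=\inf\big\{b>0:\ Q(w>b)\le\sqrt{b/n}\big\},
\]
and note that $b_n\to\Bb$, whether $\Bb$ is finite or infinite.

\begin{theorem}[Rejection sampling is minimax among PRDS rules]\label{thm:prds}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
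\item At every $n$, every pairwise PRDS rule has $e_n\ge\frac1{384}\sqrt{b_n/n}$. Rejection sampling truncated at $b_n$ gives uniform PRDS p-values with $e_n\le C\sqrt{b_n/n}$, for a universal constant $C$.
\item If a rule is pairwise PRDS at every $n$ and $e_n\to0$, then for each $t\in(0,1)$,
\[
\liminf_{n\to\infty}\ n\sup_{P\in\mathcal P}\Var\,F_D(t)\ \ge\ \Bb\,t(1-t).
\]
If $\Bb<\infty$, rejection sampling attains equality.
\end{enumerate}
\end{theorem}

The lower bounds assume neither regularity nor validity of the p-values.

\intuition{Put a few of the heaviest units in a narrow score window of $Q$-mass $h$. The mass of that window can only be learned with variance about $\Bb h/n$. Importance sampling lets this error stay small, because $h$ is small. PRDS does not: it bounds the variance of a window by about $h/(t(1-t))$ times the variance of the whole distribution function. The factor $h$ cancels, so the heaviest units set the accuracy however rare they are.}

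\begin{example}\label{ex:rates}
If $Q(w>b)\asymp b^{-\alpha}$ with $\alpha>1$, then $\nu<\infty$, but the PRDS rate is $\sqrt{b_n/n}\asymp n^{-\alpha/(2\alpha+1)}$. For the Gaussian mean shift, $\log w\sim N(\|\mu\|^2/2,\|\mu\|^2)$ under $Q$. Hence $\nu=e^{\|\mu\|^2}$ and $\log b_n\sim\|\mu\|\sqrt{\log n}$.
\end{example}

By Theorem~\ref{thm:acc}(i), our rule has $e_n\le132\sqrt{\nu/n}$. So if $w$ is unbounded and $\nu<\infty$, it is not pairwise PRDS for large $n$, although it satisfies Theorem~\ref{thm:main}.

\section{What a practitioner can compute}\label{sec:practical}

After one sort of the calibration scores, each p-value takes $O(n)$ operations. It does not depend on $q$, on $m$ or on the other test units. So the p-values can be reported as units arrive, and the BH rejection sets are nested in $q$.

\paragraph{Power.} Suppose BH at level $q'<q$, run on the population values $F(\hat V_{n+j})$, rejects a set of $R$ units. Let $w_*$ be the largest weight in that set. By Theorem~\ref{thm:acc}(i), BH at level $q$ on \eqref{eq:p} rejects the whole set whenever $(q-q')R/m\ge8\Delta+2w_*/n$. This condition involves the fraction $R/m$, and it does not require $n$ to grow with $m$.

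\paragraph{Estimated weights.} Suppose \eqref{eq:p} uses a positive integrable $\hat w$ fitted on separate data, and put $d\hat Q\propto\hat w\,dP$. Given $\hat w$, the bounds of Section~\ref{sec:control} hold with an extra factor $\|dQ/d\hat Q\|_\infty$. To see this, change the law of the single point $Z_{n+j}$ from $Q$ to $\hat Q$ in \eqref{eq:goal0}.

\section{Discussion and open problems}\label{sec:open}

Under covariate shift, p-values that are safe for BH exist at the importance-sampling rate. Requiring them to be PRDS costs the largest weight in place of the second moment. Three questions remain.

\paragraph{The constant.} The split has a real cost when the shift is mild. For $w\equiv1$ we have $v(t)=6t(1-t)+4t^2\log t$, about five times the variance of ordinary conformal p-values at $t=0.1$. Rejection sampling is then preferable. We do not know a single rule with the guarantee of Theorem~\ref{thm:main} that improves on both.

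\paragraph{Repeated splits.} The p-values depend on the random signs. Averaging over several splits destroys \eqref{eq:M}, and Theorem~\ref{thm:floor} limits what it could gain. How much averaging is safe is open.

\paragraph{Batch rules.} Our lower bounds concern rules that treat test units one at a time. They do not apply to weighted conformalized selection, which does not split the sample and remains a natural choice for a single batch at a single level. It is open whether p-values that depend on the whole batch can be both PRDS and efficient.

\appendix

\section{Proofs for exact control}

\subsection{A monotonicity lemma}

Fix $w_1,\dots,w_N>0$ and independent fair signs $\eps_1,\dots,\eps_N$, ordered by $-<+$. For $a\ge0$ define $G_N(a):=1$ and, for $k=N,\dots,1$,
\begin{equation}\label{eq:G}
G_{k-1}(a):=\begin{cases}G_k(a+w_k),&\eps_k=-,\\[2pt] \big(1+\frac{w_k}{a+w_k}\big)\,G_k(a),&\eps_k=+.\end{cases}
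\end{equation}
Then $G_k(a)$ depends only on the signs $\eps_{k+1},\dots,\eps_N$. By backward induction it is nonincreasing in $a$ and nondecreasing in each sign.

\begin{lemma}\label{lem:mono}
Let $g=g(\eps_{k+1},\dots,\eps_N)\ge0$ be nonincreasing in each sign. Then $a\mapsto a\,\E[g\,G_k(a)]$ is nondecreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
For $k=N$ the function is $ag$ with $g$ constant. Assume the claim for $k$, and let $g=g(\eps_k,\dots,\eps_N)$. Write $g_\pm$ for $g$ with $\eps_k$ fixed at $\pm$, and put $h_\pm(a):=a\,\E[g_\pm G_k(a)]$. Both $h_-$ and $h_+$ are nondecreasing by the induction hypothesis, and $h_-\ge h_+$ because $g_-\ge g_+$. With $r(a):=w_k/(a+w_k)\in(0,1]$, recursion \eqref{eq:G} gives
\[
2a\,\E[g\,G_{k-1}(a)]=(1-r(a))\,h_-(a+w_k)+(1+r(a))\,h_+(a).
\]
For $a'>a$, the increase of the right side from $a$ to $a'$ equals
\begin{multline*}
(1-r(a'))\big[h_-(a'+w_k)-h_-(a+w_k)\big]+(1+r(a'))\big[h_+(a')-h_+(a)\big]\\
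+(r(a)-r(a'))\big[h_-(a+w_k)-h_+(a)\big].
\end{multline*}
All three terms are nonnegative.
\end{proof}

\subsection{Proof of the dependency control theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In outlier detection we may assume that $j$ is an inlier.

\emph{Step 1 (removing $p_j$ from the threshold).} Let
\[
T'(\mathbf p_{-j}):=\sup\{u\in[0,1]:\ u\le T(u,\mathbf p_{-j})\},
\]
where $u$ occupies coordinate $j$. This function is nonincreasing in each coordinate. Suppose $p_j\le T(\mathbf p)$. Then $p_j\le T'$. Also $T'\le T(\mathbf p)$, because every $u\ge p_j$ in the set satisfies $u\le T(u,\mathbf p_{-j})\le T(\mathbf p)$. If $j$ is null, then $p_j\ge p_j^*:=\phi_D(w_{n+j},V_{n+j})>0$. So it is enough to show that
\begin{equation}\label{eq:goal0}
\E\big[\one\{p_j^*\le T'\}/T'\big]\le1 .
\end{equation}

\emph{Step 2 (pooling).} Condition on $H_j$ and on the unordered set of the $N:=n+1$ points $Z_1,\dots,Z_n,Z_{n+j}$, tags included. Relabel these points $1,\dots,N$ in increasing order of score. Call their weights $w_1,\dots,w_N$, with sum $W$. The joint density of the pooled points with respect to $P^{\otimes N}$ is the weight of the test point. So the test point is point $e$ with conditional probability $w_e/W$ \citep{tibs}.

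Give the test point an independent fair sign as well. From here on, $\E$ is the expectation over the $N$ signs. Let $\rho_e$ and $T_e$ be the values of $p_j^*$ and $T'$ when $e$ is the test point and the other $n$ points are the calibration set. Neither depends on $\eps_e$. We must show that
\begin{equation}\label{eq:goal}
\Sigma:=\sum_{e=1}^Nw_e\,\E\Big[\frac{\one\{\rho_e\le T_e\}}{T_e}\Big]\le W .
\end{equation}
Let $\bar T$ be the value of $T'$ when $\mathbf p_{-j}$ is computed from all $N$ signed points. By \eqref{eq:M},
\begin{equation}\label{eq:sandwich}
\bar T\le T_e\ \text{ if }\eps_e=-,\qquad \bar T\ge T_e\ \text{ if }\eps_e=+ .
\end{equation}
In particular, $\bar T$ is nondecreasing in each sign.

Put $a_k:=\sum_{i\le k}w_i\one\{\eps_i=-\}$ and $\pi_k:=1/G_k(a_k)$ for $0\le k\le N$. By \eqref{eq:G}, $\pi_N=1$ and
\begin{equation}\label{eq:incr}
\frac1{\pi_{e-1}}-\frac1{\pi_e}=\one\{\eps_e=+\}\,\frac{w_e}{a_{e-1}+w_e}\,G_e(a_{e-1})\ \ge0 .
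\end{equation}
Comparing \eqref{eq:p} with \eqref{eq:G} gives $1/\rho_e=G_e(a_{e-1}+w_e)$. Hence $\rho_e=\pi_e$ if $\eps_e=-$, and $\rho_e\ge\pi_e$ if $\eps_e=+$.

\emph{Step 3 (two insertions).} For $\rho>0$ and $\tau\ge0$,
\[
\frac{\one\{\rho\le\tau\}}{\tau}=\frac1{\max(\rho,\tau)}-\frac{\one\{\rho>\tau\}}{\rho}.
\]
Apply this to $(\rho_e,T_e)$, which is independent of $\eps_e$. With $y_e:=1/\max(\pi_e,\bar T)$, we get
\begin{align}
\frac12\,\E\Big[\frac{\one\{\rho_e\le T_e\}}{T_e}\Big]
&=\E\Big[\frac{\one\{\eps_e=-\}}{\max(\rho_e,T_e)}-\frac{\one\{\eps_e=+,\ \rho_e>T_e\}}{\rho_e}\Big]\notag\\
&\le\E\Big[\one\{\eps_e=-\}\,y_e-\one\{\eps_e=+,\ \pi_e>\bar T\}\,G_e(a_{e-1}+w_e)\Big].\label{eq:two}
\end{align}
The inequality uses \eqref{eq:sandwich}. If $\eps_e=-$, then $\max(\rho_e,T_e)\ge\max(\pi_e,\bar T)$. If $\eps_e=+$ and $\pi_e>\bar T$, then $\rho_e\ge\pi_e>\bar T\ge T_e$.

\emph{Step 4 (summation by parts).} Since $a_0=0$,
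\[
\sum_{e=1}^Nw_e\one\{\eps_e=-\}\,y_e=\sum_{e=1}^N(a_e-a_{e-1})\,y_e=a_Ny_N+\sum_{e=1}^Na_{e-1}(y_{e-1}-y_e).
\]
Here $y_N\le1$ and $\E a_N=W/2$. Also $y_{e-1}-y_e\le\one\{\pi_e>\bar T\}(1/\pi_{e-1}-1/\pi_e)$, because $\pi_{e-1}\le\pi_e$. Multiply \eqref{eq:two} by $2w_e$, sum over $e$, and use \eqref{eq:incr}. This gives
\begin{equation}\label{eq:rem}
\Sigma\le W+2\sum_{e=1}^N\E\Big[\frac{w_e\one\{\eps_e=+\}}{a_{e-1}+w_e}\,\one\{\pi_e>\bar T\}\Big(a_{e-1}G_e(a_{e-1})-(a_{e-1}+w_e)\,G_e(a_{e-1}+w_e)\Big)\Big].
\end{equation}

\emph{Step 5 (the remainder is nonpositive).} In term $e$, condition on $\eps_1,\dots,\eps_e$, which fixes $a_{e-1}$ and $a_e$. As functions of the remaining signs, $\pi_e$ is nonincreasing and $\bar T$ is nondecreasing. So $g:=\one\{\pi_e>\bar T\}$ is nonincreasing. Apply Lemma~\ref{lem:mono} to this $g$ at the two points $a_{e-1}<a_{e-1}+w_e$. It shows that the term is at most $0$. This proves \eqref{eq:goal}.
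\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdr}]
This is the argument of \citet[Proposition~2.7]{br}. Units with $\omega_j=0$ are never rejected, since $p_j>0$. For the others, apply Theorem~\ref{thm:main} with $T=q\omega_jR/m$:
\[
\E\Big[\frac{\one\{j\text{ null and rejected}\}}{R}\Big]\le\frac{q\omega_j}m\,\E\Big[\frac{\one\{j\text{ null}\}\one\{p_j\le T\}}T\Big]\le\frac{q\omega_j}m .
\]
Sum over all $j$ in selection, and over the inliers in outlier detection. BH is the case $\omega_j\equiv1$. On a set of inliers, the size of Simes' test is the FDR of BH applied to that set.
\end{proof}

\section{Proofs for the accuracy bounds}

We first record how a local change of $P$ acts on the size of a test. The notation is that of (R2), and $F_D$ and $\po$ always refer to the unperturbed $Q$. Let $L_n:=\prod_{i\le n}(1+g(Z_i)/\sqrt n)$. Then $\E L_n=1$ and $\E L_n^2=(1+\E_Pg^2/n)^n\to\exp(\E_Pg^2)$.

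\begin{lemma}\label{lem:local}
If a rule satisfies (R1), then $\sqrt n\,N_D(t)$ is bounded in $L^2$, and
\[
\sqrt n\,\big(\PP_n(p\le t)-t\big)=\E\big[L_n\sqrt n\,(F_D(t)-t)\big]+\Cov_Q\big(g,\one\{\po\le t\}\big)+o(1).
\]
\end{lemma}

\begin{proof}
The first claim follows from $N_D(t)\le N_D(t;K)+2K/\sqrt n$. Next, $dQ_n/dQ=1+(g-\E_Qg)/\sqrt n+O(1/n)$ uniformly. So
\[
\PP_n(p\le t)=\E[L_nF_D(t)]+n^{-1/2}\,\E\big[L_n\,(g(Z)-\E_Qg)\,\one\{p\le t\}\big]+O(1/n).
\]
Replacing $p$ by $\po$ changes the last expectation by at most $2\|g\|_\infty\|L_n\|_2\|N_D(t)\|_2$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $u_i:=F(V_i)$. Almost surely these are distinct points of $(0,1)$, and none is a level at which $F$ is flat. So $V_i>v$ if and only if $u_i>F(v)$, and we may write $\phi_D(x,v)=\Phi_x(u)$ with $u=F(v)$. Put
\[
\alpha_i:=\frac{2w_i}n,\qquad A_\pm(r):=\sum_{i:\eps_i=\pm}\alpha_i\one\{u_i\le r\},\qquad\Delta:=\max_\pm\ \sup_{0\le r\le1}|A_\pm(r)-r| .
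\]
Note that $\E A_\pm(r)=Q(\po\le r)=r$. Each $\alpha_i$ is a jump of $A_+$ or $A_-$, so $\alpha_i\le2\Delta$.

\emph{Step 1 (the size of $\Delta$).} The law of large numbers and the monotonicity of $A_\pm$ give $\Delta\to0$. Now let $\nu<\infty$. Fix a sign and put $\xi_i:=2w_i\one\{\eps_i=\pm\}$, so that $\E\xi_i^2=2\nu$. Symmetrise, and apply Doob's inequality along the ordered $u_i$. Each step costs a factor $2$, so
\[
\Big\|\sup_r\Big|\sum_{i\le n}\big(\xi_i\one\{u_i\le r\}-\E[\xi_i\one\{u_i\le r\}]\big)\Big|\Big\|_2\le4\sqrt{n\,\E\xi_1^2}.
\]
Adding the squared bounds for the two signs gives $\E\Delta^2\le64\nu/n$. Next split $\xi_i$ into $\xi_i\one\{\xi_i\le M\}$ and $\xi_i\one\{\xi_i>M\}$. By the same argument, the first part contributes $O(M\sqrt n)$ in $L^4$, and the second at most $4(n\,\E[\xi_1^2\one\{\xi_1>M\}])^{1/2}$ in $L^2$. Hence $n\Delta^2$ is uniformly integrable.

\emph{Step 2 (a deterministic bound).} By the mean value theorem,
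\begin{equation}\label{eq:log}
-\log\Phi_x(u)=\sum_{i:\ \eps_i=+,\ u_i>u}\frac{\alpha_i}{d_i},\qquad\text{where}\quad d_i-A_-(u_i)-\frac{2x}n\in[\alpha_i,2\alpha_i].
\end{equation}
So $|d_i-u_i|\le\gamma:=5\Delta+2x/n$. If $f\ge0$ is nonincreasing on $[u,1]$, its upper level sets are intervals, and therefore
\[
\Big|\int_{(u,1]}f\,dA_+-\int_u^1f(r)\,dr\Big|\le2\Delta f(u).
\]
Take $f(r)=1/(r+\gamma)$, and use $e^z\le1+3z/2$ for $0\le z\le2/5$. This gives
\[
\Phi_x(u)\le(u+\gamma)\,e^{2\Delta/(u+\gamma)}\le u+\gamma+3\Delta .
\]
If $u>\gamma$, take $f(r)=1/(r-\gamma)$ to get $\Phi_x(u)\ge(u-\gamma)e^{-2\Delta/(u-\gamma)}\ge u-\gamma-2\Delta$. If $u\le\gamma$, this last bound is trivial. Thus $|\Phi_x(u)-u|\le8\Delta+2x/n$.

Since $\po$ is uniform, it follows that for all $x>0$ and $K\ge0$,
\begin{equation}\label{eq:NK}
N_D(t;K)\le2\big(8\Delta+2x/n-K/\sqrt n\big)_++Q(w>x).
\end{equation}
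Take $K=0$ and $x=\sqrt{n\nu}/2$, and use $Q(w>x)\le\nu/x$. This gives $\|N_D(t)\|_2\le132\sqrt{\nu/n}$ and completes (i).

For (ii), $\E_Qw=\nu<\infty$ implies $x\,Q(w>x)\to0$. So we can choose $x_n=o(\sqrt n)$ with $\sqrt n\,Q(w>x_n)\to0$. Then \eqref{eq:NK} with $x=x_n$, together with Step~1, gives (R1). With $K=0$, it also shows that $n(F_D(t)-t)^2$ is uniformly integrable.

\emph{Step 3 (linearisation).} The functions $\xi\one\{u\le r\}$, $r\in[0,1]$, form a VC-subgraph class with a square-integrable envelope, which is Donsker \citep[Theorems~2.5.2 and~2.6.7]{vw}. So the processes $\sqrt n\,(A_\pm(r)-r)$ converge in law in the supremum norm. Their limits have continuous paths, because $r\mapsto\int_0^r\sigma^2$ is continuous.

Fix $\eta\in(0,t)$. The remainders below are uniform over $0\le x\le x_n$ and over $u,u_i\ge\eta$. Since $\nu<\infty$, we have $\max_i\alpha_i=o_P(n^{-1/2})$. Hence $d_i=A_-(u_i)+o_P(n^{-1/2})$, and
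\[
\frac1{d_i}=\frac1{u_i}-\frac{A_-(u_i)-u_i}{u_i^2}+o_P(n^{-1/2}).
\]
Substituting in \eqref{eq:log},
\[
-\log\Phi_x(u)=\int_{(u,1]}\frac{dA_+(r)}r-\int_{(u,1]}\frac{A_-(r)-r}{r^2}\,dA_+(r)+o_P(n^{-1/2}).
\]
In the second integral we may replace $dA_+(r)$ by $dr$. Indeed, by asymptotic equicontinuity, $\sqrt n$ times the integrand is, with probability arbitrarily close to $1$, uniformly close to a bounded step function on a fixed partition. On each cell of that partition the two measures differ by at most $2\Delta\to0$. Therefore
\[
\sqrt n\,\log\frac u{\Phi_x(u)}=\Gamma_n(u)+o_P(1),\qquad
\Gamma_n(u):=\sqrt n\,\Big(\int_{(u,1]}\frac{dA_+(r)}r-\int_u^1\frac{A_-(r)}{r^2}\,dr\Big).
\]
Integration by parts shows that $\Gamma_n$ is bounded in probability and asymptotically equicontinuous on $[\eta,1]$. So for each $K$, uniformly over $|u-t|\le K/\sqrt n$,
\[
\Phi_x(u)=u-t\,\Gamma_n(t)/\sqrt n+o_P(n^{-1/2}).
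\]
As $\Phi_x$ is nondecreasing, the interval $\{u:\Phi_x(u)\le t\}$ has length $l_x=t+t\Gamma_n(t)/\sqrt n+o_P(n^{-1/2})$. Monotonicity in $x$ gives $l_{x_n}-Q(w>x_n)\le F_D(t)\le l_0$. Consequently
\begin{equation}\label{eq:lin}
\sqrt n\,(F_D(t)-t)=t\,\Gamma_n(t)+o_P(1)=\frac1{\sqrt n}\sum_{i\le n}\psi_i+o_P(1),
\end{equation}
where
\[
\psi_i:=2t\,w_i\Big[\one\{\eps_i=+\}\frac{\one\{u_i>t\}}{u_i}-\one\{\eps_i=-\}\Big(\frac1{\max(u_i,t)}-1\Big)\Big].
\]

\emph{Step 4 (variance and bias).} Averaging over the sign gives $\E[\psi_i\mid Z_i]=w_i(t-\one\{u_i\le t\})$. So $\E\psi_i=0$, and a direct computation gives $\E\psi_i^2=v(t)$. The squares of both $\sqrt n(F_D(t)-t)$ and $n^{-1/2}\sum_i\psi_i$ are uniformly integrable. Hence the remainder in \eqref{eq:lin} tends to $0$ in $L^2$, and $n\,\E(F_D(t)-t)^2\to v(t)$. Since $L_n$ is bounded in $L^2$, we also get
\[
\E\big[L_n\sqrt n\,(F_D(t)-t)\big]\to\E[g(Z_1)\psi_1]=-\Cov_Q\big(g,\one\{\po\le t\}\big).
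\]
By Lemma~\ref{lem:local}, this is (R2).
\end{proof}

\section{Proofs for the variance floor}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
\emph{Step 1 (an information bound).} Let $f(u)=\sum_kc_k\one\{u\le s_k\}$ be a finite sum with $s_k\in(0,1)$. Put $\bar f:=\int_0^1f$ and $\Theta_n:=\sqrt n\sum_kc_k(F_D(s_k)-s_k)$. By (R2) and Lemma~\ref{lem:local}, applied both to $g$ and to the zero function,
\[
\E[(L_n-1)\,\Theta_n]\to-\E_P\big[g\,w\,(f(\po)-\bar f)\big].
\]
As in \citet{cr}, the Cauchy--Schwarz inequality now gives
\[
\liminf_n\E\Theta_n^2\ \ge\ \frac{\big(\E_P[g\,w\,(f(\po)-\bar f)]\big)^2}{\exp(\E_Pg^2)-1}.
\]
Replace $g$ by $cg$ and let $c\to0$, which turns the denominator into $\E_Pg^2$. Then let $g$ tend in $L^2(P)$ to the mean-zero function $w\,(f(\po)-\bar f)$. We obtain
\begin{equation}\label{eq:CR}
\liminf_n\E\Theta_n^2\ \ge\ \int_0^1\sigma^2(u)\,(f(u)-\bar f)^2\,du .
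\end{equation}
The choice $f(u)=\one\{u\le t\}$ proves (i).

\emph{Step 2 (a decoy).} Write $\Lambda_r:=\sqrt n\,(F_D(r)/r-1)$. For each $r\in(0,1)$ it is bounded in $L^2$ by Lemma~\ref{lem:local}, and $\E\Lambda_r\to0$ by (R2). Fix $m\ge2$, $q\in(0,1)$ and $K>0$, and let $s:=(1-1/m)q$. For large $n$, run BH at level $q$ on the following independent units:
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item unit $1$ is the only inlier;
\item unit $2$, the decoy, is drawn from $Q$ conditioned on $|\po-q|\le K/\sqrt n$;
\item units $3,\dots,m$ are drawn from $Q$ conditioned on $\po\le s/2$.
\end{itemize}
Let $R_1$ be the number of rejections when $p_1$ is replaced by $0$, and let $T:=qR_1/m$. BH rejects unit $1$ exactly when $p_1\le T$, and it then makes $R_1$ rejections. Given $D$, the variables $p_1$ and $T$ are independent. So $\FDR=(q/m)\,\E[F_D(T)/T]$, and the hypothesis says that $\E\Lambda_T\le0$.

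For $j\ge3$ we have $\PP(p_j>s)\le(2/s)\,\E N_D(s)\to0$. So with probability tending to $1$, $T=q$ if $p_2\le q$, and $T=s$ otherwise. The threshold $T$ takes at most $m$ values, and each $\Lambda_r$ is bounded in $L^2$. Hence the exceptional event contributes $o(1)$, and
\[
\E\Lambda_s+\E\big[(\Lambda_q-\Lambda_s)\,\PP(p_2\le q\mid D)\big]\le o(1).
\]
By the definition of the decoy's law,
\[
\PP(p_2\le q\mid D)=\frac12+\frac{q\Lambda_q+\zeta}{2K},\qquad\text{with }|\zeta|\le\sqrt n\,N_D(q;K).
\]
Since $\E\Lambda_s$ and $\E\Lambda_q$ tend to $0$, we get $\limsup_n\E[(\Lambda_q-\Lambda_s)(q\Lambda_q+\zeta)]\le0$. The law of $(\Lambda_s,\Lambda_q)$ does not depend on $K$. Letting $K\to\infty$ and using (R1) gives
\begin{equation}\label{eq:norev}
\liminf_n\E\big[(\Lambda_s-\Lambda_q)\,\Lambda_q\big]\ge0 .
\end{equation}

\emph{Step 3 (accumulation).} Apply \eqref{eq:CR} to $f(u)=\one\{u\le s\}/s-\one\{u\le q\}/q$. Here $\bar f=0$ and $\Theta_n=\Lambda_s-\Lambda_q$. On $(s,q]$ we have $f(u)^2=q^{-2}\ge(1-1/m)^2u^{-2}$. Expand $\Lambda_s^2=(\Lambda_q+(\Lambda_s-\Lambda_q))^2$ and use \eqref{eq:norev}:
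\[
\liminf_n\E\Lambda_s^2\ \ge\ \liminf_n\E\Lambda_q^2+\Big(1-\frac1m\Big)^2\int_s^q\frac{\sigma^2(u)}{u^2}\,du .
\]
Take $m$ with $1-1/m>t$, and iterate this inequality over the points $t(1-1/m)^{-k}$, $k\ge0$, that lie below $1$. The last of them is at least $1-1/m$. Hence
\[
\liminf_n\E\Lambda_t^2\ \ge\ \Big(1-\frac1m\Big)^2\int_t^{1-1/m}\frac{\sigma^2(u)}{u^2}\,du .
\]
Let $m\to\infty$ and multiply by $t^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:six}]
Splitting the second integral in $v(t)$ at $t$ gives
\[
v(t)=2v_1(t)+2(1-t)^2\int_0^t\sigma^2(u)\,du+2t^2\int_t^1\sigma^2(u)\frac{(1-u)^2}{u^2}\,du\ \le\ 4v_1(t)+2v_0(t).
\]
For the last claim, write
\[
v_1(t)-v_0(t)=\int_t^1t^2(u^{-2}-1)\,\sigma^2(u)\,du-\int_0^t(1-t)^2\sigma^2(u)\,du .
\]
Both kernels are positive and have total mass $t(1-t)^2$. So the difference is a positive multiple of an average of $\sigma^2$ above $t$ minus an average of $\sigma^2$ below $t$.
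\end{proof}

\section{Proofs for the price of PRDS}

For $s<t$ write $I:=(s,t]$ and $F_D(I):=F_D(t)-F_D(s)$. Let $M(r):=\PP(p\le r)$.

\begin{lemma}[PRDS bounds the variance of a window]\label{lem:window}
If a rule is pairwise PRDS and $0<M(s)\le M(t)<1$, then
\[
\Var\,F_D(I)\le\big(M(t)-M(s)\big)\Big[\frac1{M(t)}+\frac{1-M(s)}{(1-M(t))^2}\Big]\Var\,F_D(t).
\]
\end{lemma}

\begin{proof}
Put $C_{st}:=\Cov(F_D(s),F_D(t))=\PP(p_1\le s,\,p_2\le t)-M(s)M(t)$. Averaging the monotone conditional probabilities gives the two tail inequalities of \citet{ep}:
\[
\PP(p_2\le t\mid p_1\le s)\ge\PP(p_2\le t\mid p_1\le t),\qquad\PP(p_2\le s\mid p_1>t)\le\PP(p_2\le s\mid p_1>s).
\]
In terms of covariances, they say that
\[
C_{st}\ge\frac{M(s)}{M(t)}\,C_{tt},\qquad C_{st}\ge\frac{1-M(t)}{1-M(s)}\,C_{ss}.
\]
Hence
\[
\Var\,F_D(I)=(C_{tt}-C_{st})+(C_{ss}-C_{st})\le\big(M(t)-M(s)\big)\Big[\frac{C_{tt}}{M(t)}+\frac{C_{ss}}{1-M(s)}\Big].
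\]
Finally, the second covariance inequality and $C_{st}^2\le C_{ss}C_{tt}$ give $C_{ss}\le\big(\frac{1-M(s)}{1-M(t)}\big)^2C_{tt}$.
\end{proof}

\begin{lemma}[A heavy window is hard to learn]\label{lem:heavy}
Let $b>0$ satisfy $Q(w\ge b)>0$. Let $0<h<t<1$ satisfy $\lambda:=h/Q(w\ge b)\le1/4$. Put $s:=t-h$, and let $\delta\in(0,1)$. For every rule and every $n$, there is a $P\in\mathcal P$ under which
\[
\Var\,F_D(I)\ \ge\ \frac{bh(1-2\lambda)}n\Big(1-\delta-\frac{6e_n}{\delta h}\Big)_+^2 .
\]
\end{lemma}

\begin{proof}
For $\theta\in[0,\delta]$ define $P_\theta\in\mathcal P$ as follows. If $w(X)\ge b$, then with probability $(1+\theta)\lambda$ draw $Y$ uniformly from $I$. In all other cases draw $Y$ uniformly from $[0,1]\setminus I$. The families $P_\theta$ and $dQ_\theta=w\,dP_\theta$ have the same likelihood score,
\[
\ell_\theta(x,y)=\one\{w(x)\ge b\}\Big[\frac{\one\{y\in I\}}{1+\theta}-\frac{\lambda\,\one\{y\notin I\}}{1-(1+\theta)\lambda}\Big].
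\]
It has mean zero, and $|\ell_\theta|\le1$. Since $P(w\ge b)\le Q(w\ge b)/b$,
\begin{equation}\label{eq:fisher}
\E_{P_\theta}\ell_\theta^2=\frac{\lambda\,P(w\ge b)}{(1+\theta)(1-(1+\theta)\lambda)}\le\frac h{b(1-2\lambda)}.
\end{equation}
Under $Q_\theta$, the event $\{Y\in I\}$ has probability $(1+\theta)h$, and $Y$ has density at most $1$ outside $I$. So, up to a null set, $\{Y\in I\}$ contains $\{\po\in I\}$, and their difference has probability $\theta h$. Also $\E_{Q_\theta}[\ell_\theta\one\{Y\in I\}]=h$. The events $\{p\in I\}$ and $\{\po\in I\}$ differ with probability at most $2e_n$. Therefore
\begin{equation}\label{eq:direct}
\E_\theta\big[\ell_\theta(Z)\,\one\{p\in I\}\big]\ge h(1-\delta)-2e_n .
\end{equation}
The function $\beta(\theta):=\PP_\theta(p\in I)$ is a polynomial in $\theta$, and $|\beta(\theta)-h|\le2e_n$. By the mean value theorem, $\beta'(\theta)\le4e_n/\delta$ for some $\theta\in(0,\delta)$. Differentiating the joint density of the calibration and test points gives
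\[
\beta'(\theta)=\Cov_\theta\Big(F_D(I),\sum_{i\le n}\ell_\theta(Z_i)\Big)+\E_\theta\big[\ell_\theta(Z)\,\one\{p\in I\}\big],
\]
where $F_D$ is computed under $Q_\theta$. By \eqref{eq:direct}, the covariance at this $\theta$ is at most $-[h(1-\delta)-6e_n/\delta]$. The Cauchy--Schwarz inequality and \eqref{eq:fisher} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prds}]
Under every $P\in\mathcal P$ and for all $r\in(0,1)$, we have $|M(r)-r|\le e_n$ and $\Var\,F_D(r)\le e_n^2$. The definition of $b_n$ gives $b_n>0$ and
\[
Q(w>b_n)\le\sqrt{b_n/n}\le Q(w\ge b_n).
\]

\emph{Lower bound in (i).} Take $b=b_n$, $t=1/2$, $\delta=1/4$ and $h=Q(w\ge b_n)/4$, so that $\lambda=1/4$ and $h\le1/4$. If $e_n>h/96$, then $e_n>\sqrt{b_n/n}/384$ and we are done. Otherwise, Lemma~\ref{lem:heavy} gives a law under which $\Var\,F_D(I)\ge b_nh/(8n)$. Under that law, Lemma~\ref{lem:window} and $e_n\le h/96\le1/384$ give
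\[
\Var\,F_D(I)\le(h+2e_n)\Big[\frac1{1/2-e_n}+\frac{3/4+e_n}{(1/2-e_n)^2}\Big]e_n^2\le6h\,e_n^2 .
\]
So $e_n^2\ge b_n/(48n)$, which is stronger than required.

\emph{Lower bound in (ii).} Fix $b<\Bb$, $\delta\in(0,1)$ and a small $h$. Combine the two lemmas, divide by $h$, and let $n\to\infty$. Since $e_n\to0$,
\[
\Big[\frac1t+\frac{1-t+h}{(1-t)^2}\Big]\liminf_n\ n\sup_{P\in\mathcal P}\Var\,F_D(t)\ \ge\ b\,(1-2\lambda)(1-\delta)^2 .
\]
Let $h\to0$, so that $\lambda\to0$ and the bracket tends to $1/(t(1-t))$. Then let $\delta\to0$ and $b\uparrow\Bb$.

\emph{Upper bounds.} Rejection sampling truncated at $b$ is the following rule. Keep calibration point $i$ with probability $(w_i/b)\one\{w_i\le b\}$. With $\eta:=Q(w>b)$, the number kept is $J\sim\mathrm{Bin}(n,(1-\eta)/b)$, and the kept points are i.i.d.\ from $Q(\cdot\mid w\le b)$. Let $U$ be uniform on $(0,1)$. A test unit with weight at most $b$ gets
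\[
p=\frac{\#\{\text{kept scores below its own}\}+U}{J+1},
\]
and any other test unit gets $p=U$.

To check PRDS at inlier $1$, condition on $J$, on the other test units with their private randomness, and on whether $w_{n+1}\le b$. If $w_{n+1}\le b$, condition also on the unordered set formed by the kept scores and the inlier's score. In every case $p_1$ is conditionally uniform, so it is independent of the conditioning. If $w_{n+1}>b$, it is independent of the other p-values. If $w_{n+1}\le b$, it determines the inlier's rank in the set. A higher rank leaves lower calibration scores, and so it can only raise the other p-values. This is the argument of \citet{bates}, and it shows that the rule is uniform and PRDS.

For (i), take $b=b_n$, so that $\eta\le\sqrt{b_n/n}$. We may assume $\sqrt{b_n/n}\le1/2$, because $e_n\le1$. Then $\E[1/(J+1)]\le b_n/(n(1-\eta))\le2b_n/n$. Let $\kappa$ be the Kolmogorov distance between the empirical and true laws of the kept scores, with $\kappa:=1$ if $J=0$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E[\kappa^2\mid J]\le C'/(J+1)$ for a universal $C'$. A test unit with weight at most $b_n$ has $|p-\po|\le\kappa+1/(J+1)+\eta$. Hence $N_D(t)\le2\kappa+2/(J+1)+3\eta$, and $e_n\le C\sqrt{b_n/n}$.

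For (ii), take $b=\Bb$, so that $\eta=0$; the same bound on $N_D(t)$ gives $e_n\to0$. Given $J$, we have $F_D(t)=\sum_{k=0}^Jc_kS_k$. Here the $S_k$ are the spacings of $J$ uniform points, and $c_k:=\min\{1,((J+1)t-k)_+\}$. This sum has mean $t$ and variance
\[
\frac1{J+2}\Big(\frac1{J+1}\sum_{k=0}^Jc_k^2-t^2\Big)=\frac{t(1-t)+O(1/(J+1))}{J+2}.
\]
Since $J\sim\mathrm{Bin}(n,1/\Bb)$ under every $P\in\mathcal P$, we conclude that $n\sup_{P\in\mathcal P}\Var\,F_D(t)\to\Bb\,t(1-t)$.
\end{proof}

\end{document}
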